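\documentclass[11pt]{article}
\usepackage{parskip,palatino,amsmath,amssymb,amsthm}
\usepackage[margin=8pc]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\huge How Many Waves of Node Sampling Does\\[1ex] an Epidemic Threshold Need?}

\vspace{3ex}
\textbf{ABSTRACT}
\end{center}
The epidemic threshold of a contact network is the reciprocal of its spectral radius.
Estimators of this quantity that follow a random walk interview one person after another, whereas a field survey can afford only a few waves of referrals.
We ask how the amount of data required depends on the number of waves, with no model for the network.
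Consider deciding whether a network on $n$ nodes has spectral radius at most $L$ or at least $(1+\epsilon)L$.
We show that two waves suffice, using $O(\epsilon^{-2}n\log^2 n/\sqrt L)$ reported degrees and contacts.
For fixed $\epsilon$, we show that no bounded number of waves can improve on the order $n/\sqrt L$.
For fixed $\epsilon$ and $L\le n^{2/3}$, the optimal cost with $k\ge2$ waves is $n/L+e^{-\Theta(k)}n/\sqrt L$, up to logarithmic factors.
When $L$ is a power of $n$, the passage from $n/\sqrt L$ to $n/L$ takes place at $k$ of order $\epsilon^{-1}\log n$.
The estimator samples short walks outward from their node of highest degree and joins them through shared contacts.
The lower bound uses networks with identical degree sequences.

\section{Introduction}

Whether an infection takes hold in a population depends on the network along which it travels.
A widely used criterion compares the ratio of the infection rate to the recovery rate with $1/\lambda(A)$, where $\lambda(A)$ is the spectral radius of the adjacency matrix \citep{chakrabarti}.
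The matrix is rarely available. What an investigator can do is ask people how many contacts they have and who some of those contacts are.

\citet{ds} proposed to estimate $\lambda(A)$ from such data.
Their first estimator, $T_1(A)=\sum_v d_v^2/\sum_v d_v$, needs every degree, but all respondents can be approached at once.
Their second, $T_2(A)$, averages degrees along a random walk. It needs far fewer respondents, but each of them is known only after the previous interview.
Both are justified under the Chung-Lu model, and the authors ask for an estimator that needs no model.

The contrast between $T_1$ and $T_2$ raises a further question.
Link-tracing surveys proceed in waves, with the people named in one wave interviewed in the next \citep{goodman}.
Waves take time and cannot be run in parallel.
The spectral radius is the growth rate of the number of long walks, so one might expect that a small sample is useful only if it follows long chains of referrals.
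Is that so? More precisely, how much data is needed when only $k$ waves are allowed?

Earlier work on network sampling does not settle this.
\citet{han} count closed walks along one long random walk, and \citet{preciado} derive bounds on $\lambda(A)$ from the local neighborhoods of the nodes.
In sublinear graph algorithms, the closest result is that of \citet{emr}, who approximate the arboricity $\mathrm{arb}$ within a factor $O(\log^2 n)$ from about $n/\mathrm{arb}$ queries, using sampled trees of logarithmic depth.
Rounds of adaptivity have been studied as a resource in property testing \citep{canonne}.

Randomized linear algebra does provide methods that need few waves.
One can sample rows with probability proportional to degree and read them in full \citep{rv}.
On a regular graph with spectral radius $\lambda$, this takes about $n/\lambda$ rows and hence about $n$ contacts.
One can also sample a principal submatrix \citep{bddmr,sw,mww}.
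On the same graph this takes about $(n/\lambda)^2$ questions of the form ``is $u$ a contact of $v$?'', and answering them from contact lists again costs about $n$.
These methods apply to signed matrices, and the submatrix methods recover all eigenvalues.
We know of no earlier method that attains small relative error on every graph from $o(n)$ degrees and contacts in a bounded number of waves.

In this paper we give such a method and show that it is nearly optimal.
To separate $\lambda(A)\le L$ from $\lambda(A)\ge(1+\epsilon)L$ in $k\ge2$ waves, it uses
\[
\frac nL+\frac{n}{\sqrt L}\,(1+\epsilon)^{-k/2}
\]
degrees and contacts, up to a polynomial in $\epsilon^{-1}\log n$ (Theorem~\ref{thm:upper}).
Long chains are therefore unnecessary for sublinear estimation, and two waves are enough.
We then prove that for fixed $\epsilon$, each further wave can on average save only a constant factor (Theorem~\ref{thm:lower}).
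For $L$ a power of $n$, the cost remains $n^{1+o(1)}/\sqrt L$ as long as $k=o(\epsilon^{-1}\log n)$.
So the square-root acceleration of the Lanczos method, which needs only $O(\epsilon^{-1/2}\log n)$ matrix-vector products \citep{kw}, does not carry over to waves.
The many-wave cost $n/L$ can also be reached by simply running a branching process. Our contribution is the dependence on $k$.

Several of our tools have a history.
Sampling about $d_v/L$ neighbors of each node appears in \citet{emr}, and the link between branching processes and Perron eigenvalues is classical; see \citet{cerf}.
Counting collisions between walks goes back to \citet{gr}.
Charging a subgraph to a node of extreme degree is standard in subgraph counting \citep{chiba,ers}.
Unbiased estimates of matrix powers from independent samples are used by \citet{kong}.
Layered graphs that look alike locally are familiar from distributed lower bounds \citep{kmw}.

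Section 2 defines the problem and the estimator.
Section 3 proves the upper and lower bounds.
Section 4 describes what remains open.

\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{|p{2.5cm}|p{10.5cm}|}
\hline
Symbol & Meaning\\ \hline
$\lambda(A)$, $d_v$ & spectral radius of $A$; degree of node $v$\\
$L$, $\epsilon$, $k$ & level tested ($1\le L\le n$); gap ($0<\epsilon\le1$); number of waves\\
$Q_k$ & smallest cost of a $k$-wave test\\
$\Lambda$ & $\epsilon^{-1}\log n$ (natural logarithm, $n\ge3$)\\ \hline
$D$, $B$, $\rho$ & $(1+\epsilon)L$; the matrix $A/D$; its norm $\lambda(A)/D$\\
$w_z$, $s_z$ & $d_z+D$; $D/\sqrt{w_z}$\\
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or operator norm; Frobenius norm\\ \hline
\end{tabular}
\end{table}

\section{Epidemic thresholds and sampling waves}

Let $A$ be the adjacency matrix of a simple undirected graph on the nodes $1,\dots,n$.
A pathogen with infection rate $\beta$ and recovery rate $\mu$ is below the threshold when $\lambda(A)<\mu/\beta$ and above it when $\lambda(A)>\mu/\beta$.
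Classifying a pathogen with some margin thus amounts to testing
\[
H_0:\ \lambda(A)\le L\qquad\text{against}\qquad H_1:\ \lambda(A)\ge(1+\epsilon)L .
\]

\subsection{Problem statement and heuristics}

The investigator knows $n$. Each node holds a list of its contacts in an arbitrary order.
A \emph{wave} has two parts.
\begin{enumerate}
\item The investigator chooses a set of respondents, using earlier waves and random numbers. Each respondent reports its degree.
\item Having seen these degrees, the investigator chooses positions in the respondents' lists, and is told the contacts in those positions.
\end{enumerate}
A node may be interviewed in several waves.
The \emph{cost} is the total number of degrees and contacts reported.
Let $Q_k=Q_k(n,L,\epsilon)$ be the smallest $Q$ for which some $k$-wave test always has cost at most $Q$, and errs with probability at most $1/3$ on every graph in $H_0\cup H_1$.
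This is the usual adjacency-list query model with a limit on adaptivity. Clearly $Q_k$ is nonincreasing in $k$.

To see where the answer comes from, think of a population made of $n/L$ groups of about $L$ people.
One group may be closed, with all degrees slightly above $L$.
Other groups have the same degrees, but they open onto ever larger groups and so have a smaller eigenvalue.
A long chain of referrals recognizes an open group by leaving it.
A short chain cannot do this, and the investigator must instead notice that some name comes up twice.
By the birthday paradox this takes about $\sqrt L$ names per group, or $n/\sqrt L$ in all.
Finally, a group that still looks closed after $k$ referrals must be surrounded by a region exponentially large in $k$, so few such groups can exist.

Turning this into an estimator for all graphs requires some care with hubs, since a single node can carry half the squared mass of the leading eigenvector.

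\subsection{Sampling based approximation}

To \emph{poll} a node $u$ at rate $\theta$ is to request $\mathrm{Poisson}(\theta d_u)$ independent uniform positions in its list.
Each contact of $u$ is then named $\mathrm{Poisson}(\theta)$ times, independently of the others.
All collections of nodes below are multisets, and different copies of a node are polled independently.

Algorithm~\ref{alg:seg} samples walks of length $k=a+b$ whose interior node of highest degree is in position $a$.
That node is called the root.
Inner steps are sampled at the low rate $1/D$.
The two outermost steps are sampled at a higher rate, so that the ends of different walks can meet, and this expense is incurred only for roots whose two trees both survive.

\begin{algorithm}[h]
\caption{SampleSegments}\label{alg:seg}
\begin{algorithmic}[1]
\Procedure{Segments}{$a,b,r$}
\State Draw $\mathrm{Poisson}(rn/D)$ independent uniform \emph{seeds}, and poll each at rate $1/D$. The seeds and the nodes they name are the \emph{roots}.\label{st:roots}
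\For{each root, located at a node $z$}
\State Start a left tree and a right tree, each with generation $0$ equal to $\{z\}$.
\State For $1\le i\le a-1$, poll generation $i-1$ of the left tree at rate $1/D$. The named nodes $u$ with $d_u<d_z$ form generation $i$.
\State For $1\le i\le b-1$, do the same in the right tree, keeping $u$ if $d_u\le d_z$.
\State $\xi\leftarrow0$, $\zeta\leftarrow0$.
\If{left generation $a-1$ and right generation $b-1$ are both nonempty}
\State Poll these two generations at rate $w_z^{-1/2}$. Let $\xi,\zeta\in\mathbb{N}^n$ count how often each node is named on the left and on the right.\label{st:final}
\EndIf
\EndFor
\State \Return $r^{-1}\sum_{\text{roots}}\xi\zeta^{\top}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:test} multiplies independent copies of the resulting matrix.
A shared contact of two samples acts as a link between them, so walks much longer than $k$ are counted without being followed.
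Put
\[
M=\frac{kn}{L}+\frac{n}{\sqrt L}(1+\epsilon)^{-k/2}.
\]

\begin{algorithm}[h]
\caption{WaveTest}\label{alg:test}
\begin{algorithmic}[1]
\Procedure{Test}{$L,\epsilon,k$}
\State $\ell\leftarrow\lceil\log(20n)/(k\log(1+\epsilon))\rceil$, \ $r\leftarrow20k^3\ell$.
\State For $1\le j\le\ell$, let $W_j=\sum_{a=1}^{k-1}\textsc{Segments}(a,k-a,r)$. All calls are independent and run in parallel.
\State If at any point the cost is about to exceed $80\ell krM$, stop and \Return $H_1$.
\State $Z\leftarrow\one^{\top}W_1\cdots W_\ell\one$.
\State \Return $H_1$ if $Z\ge1/2$, and $H_0$ otherwise.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The procedure takes $k$ waves.
Seeds are interviewed in wave 1, roots in wave 2, and the candidates for generation $i\le k-2$ in wave $i+2$.
Line~\ref{st:final} of Algorithm~\ref{alg:seg} is carried out in wave $k$, returning to earlier respondents where necessary.
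The statistic $Z$ is computed by applying the sparse rank-one terms to a vector, one factor at a time.

\section{Theoretical results on sampling cost}

We first analyze Algorithm~\ref{alg:test}, and then bound the cost of every $k$-wave test from below.

\subsection{Accuracy and cost of the test}

Let $W$ have the common law of the $W_j$ when no budget is imposed, and let $W^{(a)}$ be its summand with parameters $a$ and $b=k-a$.
The expected number of roots at $z$ in one call is
\begin{equation}\label{eq:roots}
\frac rD+\frac rD\cdot\frac{d_z}{D}=\frac{rw_z}{D^2}=\frac{r}{s_z^2}.
\end{equation}
If one of the two last generations is empty, line~\ref{st:final} would give $\xi\zeta^\top=0$.
In Lemmas~\ref{lem:mean} and~\ref{lem:var} we may therefore suppose that this line is applied to every root.
The vectors $\xi$ and $\zeta$ of a root at $z$ are then independent. We write $E_z$ for expectation over them.

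\begin{lemma}\label{lem:mean}
$E[W]=B^k$.
\end{lemma}
\begin{proof}
Let $x_z(u)$ be $D^{-a}$ times the number of walks $z=u_0,\dots,u_a=u$ with $d_{u_i}<d_z$ for $0<i<a$.
Define $y_z$ likewise, with length $b$ and the condition $d_{u_i}\le d_z$.
The first $a-1$ steps of a walk are sampled at rate $1/D$ and the last at rate $s_z/D$. Hence
\begin{equation}\label{eq:xy}
E_z[\xi]=s_zx_z,\qquad E_z[\zeta]=s_zy_z,\qquad 0\le x_z\le B^ae_z,\qquad 0\le y_z\le B^be_z,
\end{equation}
where $e_z$ is a coordinate vector.
By \eqref{eq:roots}, $E[W^{(a)}]=\sum_zx_zy_z^\top$.
The $(u,v)$ entry of this matrix is $D^{-k}$ times the number of walks $u=v_0,\dots,v_k=v$ for which the maximum of $d_{v_1},\dots,d_{v_{k-1}}$ is first attained in position $a$.
Summing over $a$ counts every walk once.
\end{proof}

The matrix $W$ is very sparse, and it need not be close to $B^k$ in norm.
The next lemma shows that its tensor square is nevertheless well behaved on average.
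This is where the choice of the root matters.

\begin{lemma}\label{lem:var}
If $\rho\ge1$, then $\|E[W\otimes W]\|\le(1+k^3/r)\rho^{2k}$.
\end{lemma}
\begin{proof}
The $W^{(a)}$ are independent, so
\[
E[W\otimes W]=B^k\otimes B^k+\sum_{a=1}^{k-1}V_a,\qquad
V_a=E[W^{(a)}\otimes W^{(a)}]-E[W^{(a)}]\otimes E[W^{(a)}].
\]
The seeds form a Poisson process, and they contribute independently to $W^{(a)}$.
The covariance formula for compound Poisson sums gives
\[
V_a=r^{-2}\,E\sum(\xi\zeta^\top)\otimes(\xi'\zeta'^\top),
\]
where the sum is over ordered pairs of roots, equal or not, that come from the same seed.
In particular $V_a$ has nonnegative entries.
Identifying $\mathbb{R}^{n^2}$ with the $n\times n$ matrices, it is therefore enough to bound
\begin{equation}\label{eq:form}
\langle X,V_aY\rangle=r^{-2}\,E\sum(\xi^\top X\xi')(\zeta^\top Y\zeta')
\end{equation}
for entrywise nonnegative $X,Y$ with $\|X\|_F=\|Y\|_F=1$.

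\emph{Pairs of different roots.}
Such a pair consists of a seed and a node it names, in either order, or of two names given by one seed.
The expected number of pairs located at $(z,z')$ is
\[
\frac rD(2B+B^2)_{zz'}\le\frac{r(2D+d_z)}{D^3}\le\frac{2rw_zw_{z'}}{D^4}=\frac{2r}{s_z^2s_{z'}^2}.
\]
The trees of different roots are independent. By \eqref{eq:xy} and Cauchy--Schwarz, these pairs contribute to \eqref{eq:form} at most
\[
\frac2r\sum_{z,z'}(B^aXB^a)_{zz'}(B^bYB^b)_{zz'}\le\frac2r\rho^{2k}.
\]

\emph{A root paired with itself.}
By \eqref{eq:roots}, these pairs contribute $r^{-1}\sum_zF_zF'_z$, where
\[
F_z=s_z^{-1}E_z[\xi^\top X\xi],\qquad F'_z=s_z^{-1}E_z[\zeta^\top Y\zeta].
\]
The quantity $\xi^\top X\xi$ is a sum of entries of $X$ over ordered pairs of final names of the left tree.
Pairs made of the same name twice contribute at most $s_z(B^a\,\mathrm{diag}X)_z$ in expectation, where $\mathrm{diag}X$ is the vector of diagonal entries.

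Any other pair has a last common ancestor, which lies in some generation $0\le i\le a-1$ and at some node $u$ with $d_u\le d_z$.
The expected number of members of generation $i$ at $u$ is at most $(B^i)_{zu}$.
The children of such a member form a Poisson process, and the expected vector of final names descending from it is at most $s_zB^{a-i}e_u$.
So the pairs that separate at this member contribute at most $s_z^2(B^{a-i}XB^{a-i})_{uu}$ in expectation. Therefore
\[
F_z\le(B^a\,\mathrm{diag}X)_z+\sum_{i=0}^{a-1}\ \sum_{u:\,d_u\le d_z}(B^i)_{zu}\,s_z\,(B^{a-i}XB^{a-i})_{uu}.
\]
Put $X_i=B^{a-i-1}XB^{a-i-1}$ and $\gamma_i(u)=\|X_iBe_u\|$.
Since $\|Be_u\|=\sqrt{d_u}/D$, the condition $d_u\le d_z$ gives
\[
s_z(B^{a-i}XB^{a-i})_{uu}=s_z(Be_u)^\top X_iBe_u\le\sqrt{d_u/w_z}\;\gamma_i(u)\le\gamma_i(u).
\]
Thus $F\le B^a\,\mathrm{diag}X+\sum_iB^i\gamma_i$ entrywise.
Also $\|\gamma_i\|=\|X_iB\|_F\le\rho^{2(a-i)-1}$.
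As $\rho\ge1$, we obtain $\|F\|\le(a+1)\rho^{2a}$.
The same argument gives $\|F'\|\le(b+1)\rho^{2b}$.

Combining the two kinds of pairs, and using $(a+1)(b+1)\le k^2$, we get $\|V_a\|\le(k^2+2)\rho^{2k}/r$.
The claim follows because $(k-1)(k^2+2)\le k^3$.
\end{proof}

We need to bound the cost only under $H_0$, since an excessive cost is itself evidence for $H_1$.

\begin{lemma}\label{lem:cost}
Under $H_0$, one call of Algorithm~\ref{alg:seg} has expected cost at most $8rM$.
\end{lemma}
\begin{proof}
We have $\rho\le(1+\epsilon)^{-1}$ and $\|w\|\le\|A\one\|+D\sqrt n\le2D\sqrt n$. Hence
\begin{equation}\label{eq:wB}
w^\top B^i\one\le2Dn\rho^i\qquad(i\ge0).
\end{equation}
By \eqref{eq:roots} and \eqref{eq:wB}, the expected number of roots is at most $2rn/D$.
The same bound holds for the total number of candidates for any one generation on either side.
There are $k-1$ such groups. Each member is named at most once and interviewed at most three times, for an expected cost of at most $8rkn/D$.

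It remains to count the names requested in line~\ref{st:final}.
Let $\sigma_z$ be the probability that the last generation of a right tree from $z$ is nonempty.
Then $\sigma_z^2\le\sigma_z\le(B^{b-1}\one)_z$.
The two trees are independent, so the expected number of final names on the left is at most
\begin{align*}
\sum_z\frac{r}{s_z^2}\,\sigma_z\,s_z(B^a\one)_z
&\le\frac rD\,\|B^a\one\|\Big(\sum_zw_z\sigma_z^2\Big)^{1/2}\\
&\le\frac rD\,\rho^a\sqrt n\,\big(2Dn\rho^{b-1}\big)^{1/2}
\le\frac{\sqrt2\,rn}{\sqrt D}\,\rho^{k/2}.
\end{align*}
The last step uses $a+(b-1)/2\ge k/2$.
The right side has the same bound, and $D\ge L$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $2\le k\le4\Lambda$,
\[
Q_k\le C\Lambda^2k^2\left(\frac{kn}{L}+\frac{n}{\sqrt L}(1+\epsilon)^{-k/2}\right),
\]
and Algorithm~\ref{alg:test} attains this bound.
In particular $Q_2=O(\epsilon^{-2}n\log^2n/\sqrt L)$, and $Q_k=O(\Lambda^5n/L)$ for every $k\ge\max\{2,2\epsilon^{-1}\log L\}$.
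\end{theorem}
\begin{proof}
The cost never exceeds $80\ell krM=1600\,\ell^2k^4M$, and $\ell k=O(\Lambda)$.
We analyze $Z$ as it would be computed with no budget.

Under $H_0$, Lemma~\ref{lem:cost} and Markov's inequality show that the budget is exceeded with probability at most $1/10$.
By Lemma~\ref{lem:mean},
\[
E[Z]=\one^\top B^{k\ell}\one\le n(1+\epsilon)^{-k\ell}\le1/20 ,
\]
so $P[Z\ge1/2]\le1/10$. The probability of error is at most $1/5$.

Under $H_1$, an error requires $Z<1/2$.
Let $\phi$ be a nonnegative unit eigenvector of $A$ for $\lambda(A)$.
Its entries are at most one and the $W_j$ are nonnegative, so $Z\ge Z_\phi:=\phi^\top W_1\cdots W_\ell\phi$.
We have $E[Z_\phi]=\rho^{k\ell}\ge1$. By independence and Lemma~\ref{lem:var},
\[
E[Z_\phi^2]=(\phi\otimes\phi)^\top\big(E[W\otimes W]\big)^\ell(\phi\otimes\phi)\le e^{1/20}\rho^{2k\ell}.
\]
Chebyshev's inequality gives $P[Z_\phi<1/2]\le4(e^{1/20}-1)<1/3$.

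For the last assertion, use only $\max\{2,\lceil2\epsilon^{-1}\log L\rceil\}\le4\Lambda$ waves, and note that $(1+\epsilon)^{-k/2}\le e^{-\epsilon k/4}$.
\end{proof}

The test gives an estimator with no additional waves.

\begin{corollary}
Given $1\le L\le n$ and $\delta\in(0,1/2)$, one can compute in $k$ waves a number $T$ such that, on every graph,
\[
P\big[\,T\le\max\{\lambda(A),L\}\le(1+\epsilon)^2T\,\big]\ge1-\delta .
\]
The cost is $O(\epsilon^{-1}\log(\Lambda/\delta))$ times the bound of Theorem~\ref{thm:upper}.
\end{corollary}
\begin{proof}
Test the $O(\Lambda)$ levels $L_j=(1+\epsilon)^jL\le n$, $j\ge0$, in parallel, taking the majority of $O(\log(\Lambda/\delta))$ runs at each level.
With probability at least $1-\delta$, no level gives a wrong answer.
Let $T$ be the largest level that returns $H_1$, or $L$ if there is none.
Returning $H_1$ at $L_j$ implies $\lambda(A)>L_j$, and returning $H_0$ implies $\lambda(A)<L_{j+1}$. This proves the inequalities.
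The costs are dominated by a geometric series with ratio $(1+\epsilon)^{-1/2}$.
\end{proof}

When $k=2$, the first wave serves only to find the hubs. If the hubs are not too large, no referral has to be followed at all.

\begin{corollary}\label{cor:one}
On graphs whose degrees are at most a known number $d_{\max}$, a single wave suffices, at cost $O(\Lambda^2(n/\sqrt L+nd_{\max}/L^2))$.
\end{corollary}
\begin{proof}
Take $k=2$ and replace line~\ref{st:roots} of Algorithm~\ref{alg:seg} as follows.
Interview $\mathrm{Poisson}(rn(d_{\max}+D)/D^2)$ uniform nodes, and keep a node $z$ as a root with probability $w_z/(d_{\max}+D)$.
Both trees consist of the root alone, so line~\ref{st:final} takes place in the same wave.
Equation \eqref{eq:roots} still holds, and the pairs of different roots disappear from the proof of Lemma~\ref{lem:var}.
The rest is unchanged once the budget is enlarged to cover these interviews.
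\end{proof}

\subsection{A lower bound for every test}

We use the following known estimate; see also \citet[Theorem 13.4]{lp}.

\begin{theorem}[\citealp{carne}; \citealp{varopoulos}]\label{thm:cv}
Let $K$ be a transition matrix on a finite set, reversible with respect to a positive measure $\pi$.
Let $\mathrm{dist}$ denote distance in the graph of its possible transitions. Then, for $j\ge1$,
\[
K^j(x,y)\le2\sqrt{\pi(y)/\pi(x)}\,\exp\big(-\mathrm{dist}(x,y)^2/(2j)\big).
\]
\end{theorem}

Assume $L\ge50/\epsilon$ and $k\ge1$. We construct an open block $G_0$ and a closed block $G_1$ on the same nodes. Set
\[
(R,p)=\begin{cases}\big(2,\lfloor(150\epsilon)^{-1/2}\rfloor\big)&\text{if }\epsilon\le1/150,\\(24,1)&\text{otherwise,}\end{cases}
\qquad t=\left\lceil\frac{(1+\epsilon)L}{R+1}\right\rceil,\qquad d^*=(R+1)t,
\]
\[
h=\min\Big\{k+2,\ \big\lceil8k(\log R)/p+4\sqrt{k\log(2L)}\,\big\rceil\Big\}.
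\]
Then $h\ge2$, $L/25\le t\le L$ and $(1+\epsilon)L\le d^*\le3L$.

The nodes form layers $U_0,\dots,U_h$ of sizes $n_i=2d^*R^{\lfloor i/p\rfloor}$.
In $G_0$, join $U_i$ to $U_{i+1}$ by $n_i/t$ disjoint complete bipartite graphs, each with $t$ nodes in $U_i$ and $tn_{i+1}/n_i$ nodes in $U_{i+1}$.
Inside each layer $U_i$ with $i<h$, add a regular graph that brings all degrees up to $d^*$.
This is possible because the degrees so far are at most $d^*$, while $n_i$ is even and exceeds $d^*$.
The nodes of $U_h$ have degree $t$.

To obtain $G_1$, delete the edges between $U_0$ and $U_1$.
Then replace the regular graphs inside these two layers by denser ones that restore all degrees to $d^*$.
The two blocks have the same degree sequence.

\begin{lemma}\label{lem:blocks}
$\lambda(G_0)\le L$ and $\lambda(G_1)\ge(1+\epsilon)L$.
\end{lemma}
\begin{proof}
In $G_1$ the layer $U_0$ induces a $d^*$-regular graph, which proves the second claim. Let $A$ be the adjacency matrix of $G_0$.

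If $\epsilon>1/150$, the positive vector $f$ equal to $R^{-i/2}$ on $U_i$ satisfies $Af\le2\sqrt R\,tf$.
Hence $\lambda(A)\le2\sqrt{24}\,(2L/25+1)\le L$, as $L\ge50$.

Suppose $\epsilon\le1/150$.
The number of neighbors that a node has in each layer depends only on its own layer.
So $\lambda(A)$ has an eigenvector $f$ that takes a constant value $f_i$ on each $U_i$.
Put $f_{h+1}=0$ and $c_i=\sqrt{n_i}\,|f_i-f_{i+1}|$. Then
\[
f^\top(d^*I-A)f=\sum_{i<h}tn_{i+1}(f_i-f_{i+1})^2+(d^*-t)n_hf_h^2\ \ge\ t\sum_{i=0}^hc_i^2 .
\]
On the other hand,
\[
\sqrt{n_i}\,|f_i|\le\sum_{j\ge i}\sqrt{n_i/n_j}\;c_j\le\sqrt2\sum_{j\ge i}2^{-(j-i)/(2p)}c_j .
\]
By concavity, $1-2^{-1/(2p)}\ge(1-2^{-1/2})/p$.
Young's convolution inequality therefore gives $\|f\|\le5p\,\|c\|$. It follows that
\[
\lambda(A)\le d^*-\frac{t}{25p^2}=d^*\Big(1-\frac1{75p^2}\Big)\le(1+2\epsilon)L\,(1-2\epsilon)\le L.\qedhere
\]
\end{proof}

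The blocks differ only in their first two layers, and only the last layer has an unusual degree.
To tell them apart, a test must either see a name twice or travel from the first layers to the last.

\begin{lemma}\label{lem:tv}
Give $G_\nu$ uniformly random node labels, and put its contact lists in independent uniformly random orders.
For any $k$-wave procedure of cost at most $q$, where $q\ge1$, the laws of the observations under $\nu=0$ and $\nu=1$ are within total variation distance $4q^2/t$.
\end{lemma}
\begin{proof}
We may assume $q<t$. Reveal the degree of every node as soon as it is named, and ignore repeated questions.
There remain at most $q$ steps, of two kinds.
A \emph{seed step} interviews a label not seen before, and finds a uniform unseen node.
A \emph{contact step} reads a new position in the list of a seen node $u$, and finds a uniform neighbor that has not yet appeared in this list.
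A node first seen in a contact step has a uniform unused label.

\emph{Removing coincidences.}
Generate each step by drawing uniformly from all nodes, or from all neighbors of $u$, and drawing again if necessary.
All degrees are at least $t$, so the first draw is a previously seen node with probability at most $q/t$.
Outside an event of probability $q^2/t$, the observations therefore coincide with those of the following \emph{forest model}.

Every step creates a new node with a new label.
A seed lies in layer $i$ with probability proportional to $n_i$.
A child of a node in layer $i$ lies in layer $j$ with probability $K_\nu(i,j)$, the fraction of the neighbors of a node of $U_i$ that belong to $U_j$ in $G_\nu$.
The reported degree is $t$ in layer $h$ and $d^*$ elsewhere.
Since there are $k$ waves, every node is at most $k$ generations below its seed.

\emph{Removing the dependence on $\nu$.}
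Call a node \emph{masked} if it has a strict ancestor in layer $0$ or $1$.
In the \emph{masked model}, no layer is drawn for a masked node, and its degree is reported as $d^*$.
The rows $i\ge2$ of $K_0$ and $K_1$ agree, so this model does not depend on $\nu$.

Run the masked model to the end. Then assign layers to the masked nodes using $K_\nu$ and independent randomness, from parents to children.
This couples it to the forest model, and the observations agree unless some masked node receives layer $h$.
Given the masked run, a particular masked node does so with probability $K_\nu^j(i,h)$, for some $i\in\{0,1\}$ and $1\le j\le k$.

If $h=k+2$, this probability is zero.
Otherwise $h\ge8k(\log R)/p$ and $h\ge4\sqrt{k\log(2L)}$.
The chain $K_\nu$ moves by at most one layer at a time, and it is reversible with respect to the total degrees of the layers.
Theorem~\ref{thm:cv} and $h-1\ge h/2$ give
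\[
K_\nu^j(i,h)\le2R^{h/(2p)}e^{-h^2/(8k)}\le2e^{-h^2/(16k)}\le1/L .
\]
So the coupling fails with probability at most $q/L\le q^2/t$.
Each of the two laws is thus within $2q^2/t$ of the masked model.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $50/\epsilon\le L\le n/4$, and put
\[
g=\frac{C_0}{\sqrt\epsilon}\exp\Big(C_0\min\big\{k\sqrt\epsilon,\ k\epsilon+\sqrt{k\epsilon\log L}\big\}\Big).
\]
Then $Q_k\ge n/(12L)$. If $n\ge gL$, then also
\[
Q_k\ge\frac{n}{480\,g\sqrt L}.
\]
The second bound holds even if all degrees are at most $3L$ and are drawn from a degree sequence known in advance, the same under both hypotheses.
\end{theorem}
\begin{proof}
For the first bound, compare the empty graph with a clique on $\lceil(1+\epsilon)L\rceil+1\le4L$ randomly chosen nodes.
A test of cost $Q$ meets the clique with probability at most $4LQ/n$, and this must be at least $1/3$.

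For the second bound, note that a block has at most $4d^*pR^{h/p}\le12pLR^{h/p}$ nodes.
Since $\sqrt\epsilon\le1/p\le25\sqrt\epsilon$, the definition of $h$ shows that this is at most $gL$ for a suitable $C_0$.
So we can divide the labels into $N\ge n/(2gL)$ fixed ranges, each of the size of a block, with the remaining nodes isolated.
Put a copy of $G_0$ on every range, randomized independently as in Lemma~\ref{lem:tv}.
By Lemma~\ref{lem:blocks} this graph satisfies $H_0$. Replacing any one copy by $G_1$ gives a graph that satisfies $H_1$ and has the same degree sequence.

Consider a $k$-wave test of cost $Q$ with error at most $1/3$.
When all blocks are copies of $G_0$, some range incurs expected cost at most $Q/N$.
Put $q=12Q/N$, and define a procedure for a single unknown block as follows.
Place the block on that range, simulate the other blocks, and run the test.
Stop and return $H_1$ if the cost on that range is about to exceed $q$.

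This procedure has $k$ waves and cost at most $q$.
It returns $H_0$ with probability at least $2/3-1/12$ on $G_0$, and at most $1/3$ on $G_1$.
The difference is at least $1/4$. In particular $q\ge1$, and Lemma~\ref{lem:tv} gives $4q^2/t\ge1/4$.
Hence $q\ge\sqrt L/20$, and $Q=Nq/12\ge n/(480g\sqrt L)$.
\end{proof}

The proof uses the waves only to bound the length of referral chains.
It therefore applies to a fully sequential survey too, provided that no chain is followed for more than $k$ steps.
Putting the two theorems together answers our question.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Fix $\epsilon$ and $k\ge2$. There are $c,C>0$ such that, for $50/\epsilon\le L\le cn$,
\[
c\,\frac{n}{\sqrt L}\le Q_k\le C\,\frac{n\log^2n}{\sqrt L}.
\]
\item[(b)] Fix $\epsilon$. There are $c,C>0$ such that, for $50/\epsilon\le L\le n^{2/3}$ and all $k\ge2$,
\[
c\left(\frac nL+\frac{n}{\sqrt L}e^{-Ck}\right)\le Q_k\le C\log^5n\left(\frac nL+\frac{n}{\sqrt L}e^{-ck}\right).
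\]
\item[(c)] Let $L=n^\alpha$ for a fixed $\alpha\in(0,1)$, and let $\epsilon=n^{-o(1)}$. Then
\[
Q_k=\begin{cases}n^{1-\alpha/2+o(1)}&\text{if }2\le k=o(\epsilon^{-1}\log n),\\ n^{1-\alpha+o(1)}&\text{if }k\ge2\epsilon^{-1}\log L.\end{cases}
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper} and the monotonicity of $Q_k$, and the lower bounds from Theorem~\ref{thm:lower}.
In (a), $g$ is bounded.
In (b), $g\le e^{Ck}$. If the condition $n\ge gL$ fails there, then $g>n/L\ge\sqrt L$, so the bound $n/(12L)$ already suffices.
In the first case of (c), $k\epsilon+\sqrt{k\epsilon\log L}=o(\log n)$, so $g=n^{o(1)}\le n/L$ for large $n$.
\end{proof}

\section{Discussion}

We have determined how the cost of locating an epidemic threshold depends on the number of sampling waves.
Following referrals once gives a saving of about $\sqrt L$ over a census of the nodes, on every network.
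A second saving of the same size is available, but when $L$ is a power of $n$ it requires on the order of $\epsilon^{-1}\log n$ waves.
The networks that show this have equal degree sequences, and hence equal values of $T_1(A)$.

Our bounds leave some gaps.
For small $\epsilon$ and intermediate $k$, the upper bound gains a factor $\exp(-\Theta(k\epsilon))$, while the lower bound allows a gain as large as $\exp(-\Theta(\sqrt{k\epsilon\log L}))$.
These agree on where the transition occurs, but not on its shape.
We also do not know whether the logarithmic factors in Theorem~\ref{thm:upper} are needed.

For a single wave and fixed $\epsilon$, Corollary~\ref{cor:one} and Theorem~\ref{thm:lower} give the cost $n/\sqrt L$, up to logarithms, when degrees are at most $L^{3/2}$.
Under $H_0$ degrees can be as large as $L^2$, and we have not settled that case.
Finally, our lower bound does not cover surveys that may ask whether two specified people are in contact. The trade-off for such surveys is open.

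\subsection{Scope of the guarantees}

All statements here concern the spectral radius, and the criterion linking it to an actual outbreak is an approximation.
The bounds are for the worst case, so particular models such as Chung-Lu can be much easier.
We assume that nodes can be sampled uniformly and that respondents identify their contacts correctly.
We have not optimized the constants or tested the procedure on data.

\end{document}
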